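\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\begin{document}

\title{A converse of the matrix S-lemma: no semidefinite dual closes\\ the gap of the two-weight trace ratio problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix S-lemma certifies the nonnegativity of one term $\tr(GX^TQX)$ on the Stiefel manifold $\St(n,p)$ by a linear matrix inequality. We prove its converse. For $n\ge p+4$ and any fixed symmetric weights $G_1,\dots,G_k$, the sums $\sum_i\tr(G_iX^TQ_iX)$ admit such a lemma, of any finite size, if and only if the weights are multiples of one matrix. Hence the trace ratio problem with two weights has an exact semidefinite dual if and only if the weights are proportional. The obstruction is already present in minimizing $x^TAx+y^TBy$ over orthonormal pairs in $\R^6$. It also shows that mixtures of projective quantum measurements have no semidefinite description in dimension six or more.

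\medskip\noindent
\textbf{Keywords} Trace ratio problem $\cdot$ Stiefel manifold $\cdot$ Matrix S-lemma $\cdot$ Lagrangian duality $\cdot$ Spectrahedral shadow

\noindent
\textbf{Mathematics Subject Classification} 90C22 $\cdot$ 90C26 $\cdot$ 90C32 $\cdot$ 14P10
\end{abstract}

\section{Introduction}
Consider the trace ratio problem with two weights:
\begin{eqnarray*}
{\rm(GTRP2)}~&\max& \frac{\tr(G_2X^TBX)}{\tr(G_1X^TAX)}\\
&{\rm s.t.}& X^TX=I_p,
\end{eqnarray*}
where $X\in\R^{n\times p}$, the weights $G_1,G_2\in\Sym^p$ are positive definite, and $A,B\in\Sym^n$ with $A\succ0$. We regard the dimensions and the weights as fixed, and denote the optimal value by $v(A,B)$.

(GTRP2) is proposed by Yang and Xia at the end of \cite{YX}. When $G_1=G_2$, it is their generalized trace ratio problem (GTRP); when $A=I_n$, it is the maximization of a Brockett cost; when $p=1$, it is a generalized Rayleigh quotient. In general, testing $v(A,B)\le\mu$ amounts to minimizing a sum of two Brockett costs. Such sums arise in heteroscedastic principal component analysis \cite{GBB}. For diagonal weights they are instances of the heterogeneous quadratic problem
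\[
{\rm(HQP)}\quad\min\Big\{\sum_{i=1}^p x_i^TQ_ix_i:\ x_1,\dots,x_p\in\R^n\text{ orthonormal}\Big\}.
\]

With one weight, the duality gap can be closed. Anstreicher and Wolkowicz \cite{AW} did this for the Brockett cost with $n=p$ by adding a redundant constraint. Yang and Xia \cite{YX} added $XX^T\preceq I_n$ to (GTRP) and divided all constraints by the denominator. For $G_1=G_2=G$ they obtained
\begin{equation}\label{eq:YX}
\begin{split}
v(A,B)=\inf\{\mu:\ &G\otimes(\mu A-B)+M\otimes I_n+I_p\otimes W\succeq0,\\
&\tr M+\tr W\le0,\ W\succeq0\}.
\end{split}
\end{equation}
Their tool is a matrix S-lemma: the system $\tr(GX^TQX)<0$, $X^TX=I_p$ is unsolvable exactly when a certain linear matrix inequality (LMI), affine in $Q$, is solvable.

With several weights, the constraint $XX^T\preceq I_n$ is no longer enough, as an example of Gilman, Burer and Balzano \cite{GBB} for (HQP) shows. One may hope that better redundant constraints will succeed. Burer and Park \cite{BP} proposed further ones, and Zhou, Chen and Xia \cite{ZCX} proved that for $(n,p)=(3,2)$ the relaxation of \cite{DSX} is exact for every homogeneous quadratic objective. On the other hand, some neighbors of the one-weight problem are NP-hard \cite{Shu,Lin,Nonsym}. Hardness results, however, say nothing about formulations in a fixed dimension. Moreover, for fixed $p$, quadratic optimization subject to $X^TX=I_p$ is solvable to any accuracy in polynomial time \cite{Bie}.

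In this paper we determine all the weights for which a matrix S-lemma exists, provided that $n\ge p+4$. The answer is that they must be multiples of one matrix (Theorem \ref{thm:main}). We allow LMIs of any size with any number of multipliers, and we make no complexity, genericity or definiteness assumption. It follows that (GTRP2) has an exact semidefinite dual only when it reduces to (GTRP) (Theorem \ref{thm:dual}). For all other weights, no finite family of redundant quadratic constraints closes the gap, and neither does any fixed level of the sum-of-squares hierarchy.

We build on the method by which Scheiderer \cite{Sch} disproved the Helton--Nie conjecture, in the elementary form given by Fawzi \cite{Faw}. It requires a polynomial that is not a sum of squares to appear locally among the nonnegative objectives. The difficulty here is that sums of two Brockett costs form a very small space of functions. For commuting weights we find in it, near a degenerate global minimizer, quartics of the form $q_1q_2+q_3$ with quadratic $q_i$. We then construct a positive quartic of this form that is not a sum of squares. Noncommuting weights need a second construction, and a reduction theorem for symmetric pencils brings every pair of weights down to $p=2$.

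Section 2 proves the converse of the matrix S-lemma. Section 3 applies it to (GTRP2), to (HQP) and to projective measurements. Section 4 concludes.

\medskip\noindent
\textbf{Notation.} $\Sym^n$ is the space of real symmetric $n\times n$ matrices and $\St(n,p)=\{X\in\R^{n\times p}:X^TX=I_p\}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. A \emph{spectrahedral shadow}, or simply a \emph{shadow}, is an affine image of a set $\{y:L(y)\succeq0\}$, where $L$ is an affine map into symmetric matrices. A polynomial is \emph{sos} if it is a sum of squares of real polynomials. For $G_1,\dots,G_k\in\Sym^p$ with linear span $\G$, let
\[
K_n(\G)=\conv\{(XG_1X^T,\dots,XG_kX^T):X\in\St(n,p)\}.
\]
Up to linear isomorphism this set depends only on $\G$. The affine functions on it correspond to the functions
\[
f(X)=c+\sum_{i=1}^k\tr(G_iX^TQ_iX),\qquad c\in\R,\ Q_i\in\Sym^n,
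\]
on $\St(n,p)$, which we call \emph{admissible}.

\section{A converse of the matrix S-lemma}
We begin with two standard facts.

\begin{lemma}[\cite{GN,Rez}]\label{lem:std}
(a) Affine images, finite products and finite intersections of shadows are shadows. The cone of affine functions that are nonnegative on a shadow is a shadow.

(b) The sos polynomials of bounded degree in a fixed number of variables form a closed cone.
\end{lemma}

The next lemma is a version of the Scheiderer--Fawzi obstruction \cite{Sch,Faw} that allows limits of functions. We include its proof.

\begin{lemma}\label{lem:limit}
Suppose that $K_n(\G)$ is a shadow. Let $\phi$ be a real analytic map from a neighborhood of $0\in\R^m$ into $\St(n,p)$. Let $w_1,\dots,w_m$ be positive integers and put $\xi_\eps=(\eps^{w_1}\xi_1,\dots,\eps^{w_m}\xi_m)$. If $f_\eps$ is admissible and nonnegative on $\St(n,p)$ for all small $\eps>0$, and
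\[
\lim_{\eps\to0}f_\eps(\phi(\xi_\eps))=g(\xi)\quad\text{for all }\xi\in\R^m,
\]
then $g$ is an sos polynomial.
\end{lemma}

\begin{proof}
Write $K_n(\G)=\pi(\{y:L(y)\succeq0\})$ with $\pi$ affine. Passing to the affine hull of the solution set and restricting $L$ to its range at a relative interior point, we may assume that the LMI is strictly feasible. Choose a semialgebraic map $X\mapsto y(X)$ with $L(y(X))\succeq0$ and $\pi(y(X))=(XG_iX^T)_i$. For every nonnegative admissible $f$, semidefinite duality gives $z\ge0$ and $Z\succeq0$ such that
\[
f(X)=z+\tr\big(ZL(y(X))\big)=z+\|Z^{1/2}L(y(X))^{1/2}\|_F^2.
\]
Thus every such $f$ is a sum of squares of linear combinations of finitely many fixed semialgebraic functions $h_j$, namely $1$ and the entries of $L(y(X))^{1/2}$.

The $h_j$ are analytic on a dense open subset of $\St(n,p)$ \cite{BCR}. The maps $X\mapsto UX$ with $U$ orthogonal act transitively on $\St(n,p)$ and preserve admissibility. Replacing $h_j(X)$ by $h_j(UX)$, we may assume that the $h_j$ are analytic near $\phi(0)$.

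Give $\xi_i$ the degree $w_i$, and filter the span of the functions $h_j\circ\phi$ by the order of vanishing at $0$. Take a basis $u_1,\dots,u_r$ compatible with this filtration. The lowest homogeneous parts $p_j$ of the $u_j$, of degrees $d_j$, are then linearly independent polynomials, and
\[
b_\eps(\xi):=\big(\eps^{-d_j}u_j(\xi_\eps)\big)_{j=1}^r\longrightarrow b(\xi):=(p_j(\xi))_{j=1}^r.
\]
There are matrices $\Gamma_\eps\succeq0$ with $f_\eps(\phi(\xi_\eps))=b_\eps(\xi)^T\Gamma_\eps b_\eps(\xi)$ whenever $\xi_\eps$ lies in a fixed ball around $0$. Evaluating at $r$ points where the vectors $b(\xi)$ are linearly independent shows that $\Gamma_\eps$ stays bounded. A limit point $\Gamma\succeq0$ satisfies $g=b^T\Gamma b$.
\end{proof}

\subsection{Two commuting weights of order two}
We first construct the polynomial to which Lemma \ref{lem:limit} will be applied. Step 1 uses the Motzkin polynomial \cite{Rez} and the rescaling idea of Reznick \cite{Rez2}.

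\begin{lemma}\label{lem:quartic}
There exist $C\in\Sym^4$ with $\|C\|<1$, a vector $\ell\in\R^4$ and a polynomial $q$ of degree at most two such that
\[
g(\xi)=|\xi|^4-(\xi^TC\xi+\ell^T\xi)^2+q(\xi)
\]
is positive on $\R^4$ and is not sos.
\end{lemma}

\begin{proof}
\textbf{Step 1: a polynomial in two variables.} The polynomial $M(\tau,z)=\tau^4z^2+\tau^2z^4+1-3\tau^2z^2$ is nonnegative by the arithmetic--geometric mean inequality. For $s>0$, so is
\begin{align*}
F_s(\tau,z)&=M\Big(\frac{\tau}{s^2},\frac zs\Big)+\tau^8z^4M\Big(\frac1{s^2\tau},-\frac1{sz}\Big)\\
&=1+\tau^8z^4+2s^{-10}\tau^4z^2+s^{-8}(\tau^2z^4+\tau^6)-3s^{-6}(\tau^2z^2+\tau^6z^2).
\end{align*}
As $s\to0$,
\[
(1+s^2z^2)^2F_s(s^2\tau,sz)\longrightarrow 2\tau^4z^2+\tau^2z^4+1-3\tau^2z^2.
\]
The limit is not sos. Indeed, by its Newton polygon only $1,\tau z,\tau^2z,\tau z^2$ could occur in the squared polynomials, and the coefficient of $\tau^2z^2$ would be nonnegative. By Lemma \ref{lem:std}(b) we can fix $s$ such that
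\begin{equation}\label{eq:notsos}
(1+z^2)^2F_s(\tau,z)\ \text{ is not sos.}
\end{equation}

\textbf{Step 2: a function on a surface.} For $u,w\in\R^2$, let
\[
g_0(u,w)=|u|^2|w|^2-2u^Tw+1=(u^Tw-1)^2+(u_1w_2-u_2w_1)^2.
\]
Its zero set $S$ is parametrized by $u=r(\cos\varphi,\sin\varphi)$, $w=r^{-1}(\cos\varphi,\sin\varphi)$ with $r\ne0$. The restrictions to $S$ of the polynomials of degree at most two are the real-valued combinations of the functions $r^je^{{\rm i}l\varphi}$ with $|j|\le2$, $|l|\le2$ and $j+l$ even. Substitute $r=(1+\tau)/(1-\tau)$ and $z=\tan(\varphi/2)$. Each such restriction becomes a polynomial in $(\tau,z)$ after multiplication by
\[
N=(1-\tau^2)^2(1+z^2)^2.
\]

Now consider the nonnegative function
\[
\psi=\frac{F_s(\tau,z)}{(1-\tau^2)^4(1+z^2)^2}.
\]
The functions $(1-\tau^2)^4r^j$ with $|j|\le4$ are a basis of the polynomials of degree at most $8$ in $\tau$. The functions $(1+z^2)^2e^{{\rm i}l\varphi}$ with $|l|\le2$ are a basis of those of degree at most $4$ in $z$. So $\psi$ is a combination of the $r^je^{{\rm i}l\varphi}$ with $|j|\le4$ and $|l|\le2$. By construction $\psi$ is invariant under $(\tau,z)\mapsto(1/\tau,-1/z)$, that is, under $(r,\varphi)\mapsto(-r,\varphi+\pi)$. Hence only terms with $j+l$ even occur. Since $|u|^2=r^2$ and $|w|^2=r^{-2}$, there are real polynomials $\delta_1,\delta_2$ in $(u,w)$ of degree at most two with
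\[
\psi=|w|^2\delta_1+|u|^2\delta_2\quad\text{on }S.
\]

\textbf{Step 3: a positive quartic.} Put $e=1+|u|^2+|w|^2$. For $\gamma,\theta>0$, let
\[
q_1=|u|^2+\theta(\delta_1+\gamma e),\qquad q_2=|w|^2+\theta(\delta_2+\gamma e),\qquad g=q_1q_2-2u^Tw+1.
\]
Then $g=g_0+\theta g_1+\theta^2g_2$, where
\[
g_1=|w|^2\delta_1+|u|^2\delta_2+\gamma e(|u|^2+|w|^2),\qquad g_2=(\delta_1+\gamma e)(\delta_2+\gamma e).
\]
Homogenize these polynomials to degree four with a variable $x_0$. The real projective zero set of $g_0$ consists of $S$ and the two lines $\{x_0=0,u=0\}$ and $\{x_0=0,w=0\}$. Letting $r\to0$ and $r\to\infty$ shows that it is the closure of $S$. On this set, $|w|^2\delta_1+|u|^2\delta_2\ge0$ by continuity and $(u,w)\neq0$, so $g_1>0$. By compactness, for each $\gamma$ and all small $\theta$ the homogenization of $g$ is positive on $\R^5\setminus\{0\}$.

In particular $g>0$ on $\R^4$. Taking $x_0=0$, we also see that the quadratic parts of $q_1$ and $q_2$ have no nontrivial zero. Each takes a positive value when $\theta$ is small, so both are positive definite.

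Let $(\gamma,\theta)\to(0,0)$ along such pairs. If $g$ is sos, it is a sum of squares of quadratics, and then $\theta^{-1}N^2g|_S$ is an sos polynomial in $(\tau,z)$ of bounded degree. These polynomials converge to $N^2\psi=(1+z^2)^2F_s$. By \eqref{eq:notsos} and Lemma \ref{lem:std}(b), one of the quartics $g$ is not sos.

\textbf{Step 4: normal form.} Choose affine coordinates $\xi$ on $\R^4$ in which $(q_1+q_2)/2=|\xi|^2+c_0$, and write $(q_1-q_2)/2=\xi^TC\xi+\ell^T\xi+c_1$. The quadratic parts of $q_1,q_2$ have the matrices $I\pm C$, so $\|C\|<1$. Finally, $q_1q_2$ differs from $|\xi|^4-(\xi^TC\xi+\ell^T\xi)^2$ by terms of degree at most two.
\end{proof}

Next we exhibit an objective with a sufficiently degenerate global minimizer. Write an orthonormal pair in $\R^6$ as
\[
x=(\alpha,a,u),\qquad y=(b,\beta,v),\qquad u,v\in\R^4,
\]
and put $\Sigma=\alpha+\beta$, $\Delta=\alpha-\beta$, $\nu=a+b$ and $\omega=a-b$. The relations $|x|=|y|$ and $x^Ty=0$ read
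\begin{equation}\label{eq:rel}
|v|^2-|u|^2=\Sigma\Delta+\omega\nu,\qquad 2u^Tv=\Delta\omega-\Sigma\nu.
\end{equation}
For a positive definite $D\in\Sym^4$, define
\begin{equation}\label{eq:f0}
f_0(x,y)=(a^2-2\alpha a+u^TDu)+(b^2-2\beta b+v^TD^{-1}v).
\end{equation}
Adding $2x^Ty=0$ gives
\begin{equation}\label{eq:f0b}
f_0=\tfrac12(\omega^2+\nu^2)-2\Delta\omega+|\eta|^2,\qquad \eta:=D^{1/2}u+D^{-1/2}v.
\end{equation}

\begin{lemma}\label{lem:ineq}
Let $\kappa=\|D-D^{-1}\|$. Then $f_0\ge(1-\kappa)(a^2+b^2)$ for all orthonormal pairs.
\end{lemma}

\begin{proof}
Since $a^2+b^2=\frac12(\omega^2+\nu^2)\ge|\omega\nu|$, it suffices by \eqref{eq:f0b} to prove
\begin{equation}\label{eq:eta}
|\eta|^2\ge2\Delta\omega-\kappa|\omega\nu|.
\end{equation}
This is clear if $2|\Delta|\le\kappa|\nu|$. Otherwise put
\[
\lambda={\rm sign}(\Delta)\,\frac{2|\Delta|-\kappa|\nu|}{\Delta^2+\nu^2}.
\]
For every eigenvalue $\delta$ of $D$, the matrix
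\[
\begin{pmatrix}\delta+\lambda\nu&1-\lambda\Delta\\1-\lambda\Delta&\delta^{-1}-\lambda\nu\end{pmatrix}
\]
has positive trace, and its determinant is
\[
2\lambda\Delta-\lambda\nu(\delta-\delta^{-1})-\lambda^2(\Delta^2+\nu^2)\ge|\lambda|\big(2|\Delta|-\kappa|\nu|-|\lambda|(\Delta^2+\nu^2)\big)=0.
\]
So it is positive semidefinite. Summing over an eigenbasis of $D$ and using \eqref{eq:rel}, we get
\[
|\eta|^2\ge\lambda\big(\nu(|v|^2-|u|^2)+2\Delta\,u^Tv\big)=\lambda\omega(\Delta^2+\nu^2)\ge2\Delta\omega-\kappa|\omega\nu|,
\]
which is \eqref{eq:eta}.
\end{proof}

\begin{lemma}\label{lem:comm}
Let $\G\subset\Sym^2$ have dimension two and contain $I_2$. If $n\ge6$, then $K_n(\G)$ is not a shadow.
\end{lemma}

\begin{proof}
After an orthogonal similarity, $\G$ consists of the diagonal matrices. Then $K_n(\G)$ is the convex hull of the pairs $(xx^T,yy^T)$ with $x,y$ orthonormal. Setting the diagonal entries with index $j>6$ to zero cuts out a copy of $K_6(\G)$, so we may assume $n=6$.

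Take $C$, $\ell$ and $g$ from Lemma \ref{lem:quartic}, with $q(\xi)=\xi^TR\xi+r^T\xi+r_0$. Let $D\succ0$ solve $D-D^{-1}=C$, and define
\[
\eps^4f_\eps=2f_0-2\eps\,\ell^T(aD^{1/2}u+bD^{-1/2}v)+\eps^2u^TD^{1/2}RD^{1/2}u+\eps^3\alpha\,r^TD^{1/2}u+\eps^4r_0.
\]
This is the sum of a quadratic form in $x$, a quadratic form in $y$ and a constant, so $f_\eps$ is admissible.

\textbf{We first compute its limit.} Consider orthonormal pairs, indexed by a sequence $\eps\to0$, such that
\begin{equation}\label{eq:seq}
\alpha,\beta\to1,\quad a,b=O(\eps^2),\quad \eps^{-1}D^{1/2}u\to\xi,\quad \eps^{-2}\omega\to\omega_0,\quad \eps^{-2}\eta\to\eta_0.
\end{equation}
Then $\eps^{-1}D^{-1/2}v\to-\xi$, and \eqref{eq:rel} gives $\eps^{-2}\Delta\to\frac12\xi^TC\xi$ and $\eps^{-2}\nu\to|\xi|^2$. By \eqref{eq:f0b},
\begin{equation}\label{eq:lim}
f_\eps\longrightarrow(\omega_0-\xi^TC\xi-\ell^T\xi)^2+2|\eta_0|^2+g(\xi)>0.
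\end{equation}

\textbf{Next we show that $f_\eps\ge0$ for small $\eps$.} Otherwise there are orthonormal pairs with $f_\eps<0$ along a sequence $\eps\to0$. Changing the signs of $x$ and $y$, we may assume $\alpha,\beta\ge0$. By Lemma \ref{lem:ineq}, $f_0\ge0$, and the bounded quantity $\rho=f_0^{1/4}$ satisfies $a,b=O(\rho^2)$. Then \eqref{eq:f0} gives $|u|^2+|v|^2=O(\rho^2)$. Hence
\[
0>\eps^4f_\eps\ge2\rho^4-O(\eps\rho^3+\eps^2\rho^2+\eps^3\rho+\eps^4),
\]
which forces $\rho=O(\eps)$. Since $|x|=|y|=1$, we obtain $\alpha,\beta=1-O(\eps^2)$. By \eqref{eq:f0b}, $|\eta|^2\le f_0+2|\Delta\omega|=O(\eps^4)$. So a subsequence satisfies \eqref{eq:seq}, and \eqref{eq:lim} contradicts $f_\eps<0$.

\textbf{Finally we apply Lemma \ref{lem:limit}.} For small $(\xi,\omega_0)\in\R^4\times\R$, set $u=D^{-1/2}\xi$, $v=-D^{1/2}\xi$ and $\omega=\omega_0$. The equations $|x|^2=|y|^2=1$, $x^Ty=0$ determine $(\alpha,\beta,\nu)$ analytically near $(1,1,0)$, because their Jacobian there is ${\rm Diag}(2,2,1)$. This defines an analytic map $\phi(\xi,\omega_0)$ into $\St(6,2)$. The points $\phi(\eps\xi,\eps^2\omega_0)$ have $\nu=O(\eps^2)$ by \eqref{eq:rel}, so they satisfy \eqref{eq:seq} with $\eta_0=0$. If $K_6(\G)$ were a shadow, then $(\omega_0-\xi^TC\xi-\ell^T\xi)^2+g(\xi)$ would be sos. Substituting $\omega_0=\xi^TC\xi+\ell^T\xi$ would make $g$ sos, contrary to Lemma \ref{lem:quartic}.
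\end{proof}

\subsection{Two noncommuting weights of order two}
Here we use Robinson's quartic (see \cite{Rez}) in the following form.

\begin{lemma}\label{lem:rob}
The quadratic form
\[
F(x_0,\xi,a)=(a_1+\xi_2+\xi_3)^2+(a_2+\xi_1+\xi_3)^2+(x_0-2\xi_3)^2-(\xi_1-\xi_2)^2
\]
is nonnegative on the cone $V_0=\{(x_0,\xi,a)\in\R^6:x_0a_i=\xi_i^2-\xi_3^2,\ i=1,2\}$. The polynomial $R(\xi)=F(1,\xi,\xi_1^2-\xi_3^2,\xi_2^2-\xi_3^2)$ is not sos.
\end{lemma}

\begin{proof}
If $x_0=0$, then $|\xi_1|=|\xi_2|=|\xi_3|$, so $(\xi_1-\xi_2)^2\le4\xi_3^2$ and $F\ge0$. Otherwise scale to $x_0=1$. With $s=\xi_1+\xi_2$, $d=\xi_1-\xi_2$ and $e=d^2-(1-2\xi_3)^2$, we have
\[
R=\tfrac12d^2(s-1)^2+\tfrac18\big((s+1)^2+e\big)^2-e.
\]
This is nonnegative if $e\le0$. If $e>0$, then $d^2\ge e$ gives $R\ge\frac e2(s-1)^2+\frac e2(s+1)^2-e=es^2\ge0$.

On the cube $x_0\in\{0,1\}$, $\xi_1,\xi_2\in\{\pm\frac12\}$, $\xi_3=\frac12$, the homogenization of $R$ equals $2x_0(\xi_1+\frac12)(\xi_2+\frac12)$. So it vanishes at exactly seven vertices. A quadratic that vanishes at seven vertices of a cube vanishes at the eighth, so $R$ is not sos.
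\end{proof}

\begin{lemma}\label{lem:noncomm}
Let $\G\subset\Sym^2$ have dimension two, with $I_2\notin\G$. If $n\ge6$, then $K_n(\G)$ is not a shadow.
\end{lemma}

\begin{proof}
Write $\G=\{G:\tr(GJ)=0\}$. Since $I_2\notin\G$, we can normalize $\tr J=1$. The bisectors of the principal axes of $J$ form an orthonormal basis on which $v^TJv=\frac12$. Rotating it by three different small angles, we get orthonormal bases $\{v_i,v_{i+3}\}$, $i=1,2,3$, with $v_j^TJv_j>0$ for all $j$. Let $\bar v_j$ be the other vector of the basis containing $v_j$.

The traceless matrices $T_i=v_iv_i^T-v_{i+3}v_{i+3}^T$ lie in a plane and are pairwise independent. So they satisfy a relation $\sum_i\rho_iT_i=0$, unique up to a factor, with all $\rho_i\neq0$. Exchanging $v_i$ and $v_{i+3}$ where necessary, we may assume $\rho_i>0$ and $\sum_i\rho_i=2$.

Let $X_j$ be the $j$-th row of $X$. Put $M_j=\bar v_j\bar v_j^T/(\bar v_j^TJ\bar v_j)$ for $j\le6$ and $M_j=I_2$ for $j>6$. Since $M_j-I_2\in\G$ and $\sum_j|X_j|^2=2$, the nonnegative function
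\[
N(X)=\sum_{j=1}^nX_jM_jX_j^T
\]
is admissible. It vanishes exactly when
\[
X_i=\sqrt{\rho_i}\,s_iv_i^T,\quad X_{i+3}=\sqrt{\rho_i}\,t_iv_{i+3}^T\quad(i=1,2,3),\qquad X_j=0\quad(j>6)
\]
for some $s,t\in\R^3$. For such a matrix,
\[
X^TX=\tfrac12\sum_i\rho_i(s_i^2+t_i^2)I_2+\tfrac12\sum_i\rho_i(s_i^2-t_i^2)T_i.
\]
So the zero set of $N$ in $\St(n,2)$ is identified with
\[
Z=\Big\{(s,t):\ s_1^2-t_1^2=s_2^2-t_2^2=s_3^2-t_3^2,\ \ \sum_i\rho_i(s_i^2+t_i^2)=2\Big\}.
\]

For all $j,l\le6$ there is $G\in\G$ with $v_j^TGv_l\ne0$. Otherwise $J$ would be a multiple of $v_jv_l^T+v_lv_j^T$, and then $\bar v_j^TJ\bar v_j=0$. On $Z$, the entry $(XGX^T)_{jl}$ is therefore a nonzero multiple of the product of the $j$-th and $l$-th coordinates of $(s,t)$. Thus every quadratic form in $(s,t)$ extends from $Z$ to an admissible function. If the form is positive on $Z$, adding a large multiple of $N$ makes the extension nonnegative on $\St(n,2)$.

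For $\eps>0$, introduce linear coordinates $(x_0,\xi,a)$ by
\[
s_3=x_0,\qquad s_i=x_0+\tfrac12\eps^2a_i\ \ (i=1,2),\qquad t=\eps\xi.
\]
The homogeneous equations of $Z$ become $x_0a_i+\frac14\eps^2a_i^2=\xi_i^2-\xi_3^2$. Fix $\gamma>0$. By Lemma \ref{lem:rob}, the form $F+\gamma|(x_0,\xi,a)|^2$ is positive on $V_0\setminus\{0\}$. By compactness of the unit sphere, it is positive at all nonzero solutions of the perturbed equations when $\eps$ is small. It therefore extends from $Z$ to a nonnegative admissible function $f_\eps$.

Let $\phi(t)$ be the point of $Z$ that is a positive multiple of $(s,t)$ with $s_i=\sqrt{1+t_i^2}$. This map is analytic, and the new coordinates of $\phi(\eps\xi)$ tend to $m(\xi)=(1,\xi,\xi_1^2-\xi_3^2,\xi_2^2-\xi_3^2)$. If $K_n(\G)$ were a shadow, Lemma \ref{lem:limit} would make $R+\gamma|m|^2$ sos for every $\gamma>0$. Letting $\gamma\to0$ contradicts Lemma \ref{lem:rob}.
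\end{proof}

\subsection{Reduction to weights of order two}
Let $E\subset\R^p$ be a subspace of dimension $d$ with $0<d<p$, and let the columns of $W$ be an orthonormal basis of $E^\perp$. We write $\G/E=\{W^TGW:G\in\G\}$. Call $E$ \emph{removable} if there is $H\in\G$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, such that $\lambda_d>0$, $E$ is spanned by eigenvectors for $\lambda_1,\dots,\lambda_d$, and one of the following holds:
\begin{itemize}
\item[(R1)] $\lambda_d>\lambda_{d+1}$;
\item[(R2)] $d=1$, and the orthogonal matrices commuting with all of $\G$ act transitively on the unit eigenvectors for $\lambda_1$.
\end{itemize}

\begin{lemma}\label{lem:remove}
If $E$ is removable and $K_n(\G)$ is a shadow, then $K_{n-d}(\G/E)$ is a shadow.
\end{lemma}

\begin{proof}
Let $Y$ consist of the first $d$ rows of $X\in\St(n,p)$, and let $X'$ consist of the others. The matrix $\Pi=Y^TY$ satisfies $0\preceq\Pi\preceq I_p$ and has rank at most $d$. Hence
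\[
\sum_{j\le d}(XHX^T)_{jj}=\tr(H\Pi)\le\lambda_1+\dots+\lambda_d.
\]
Equality defines a face of $K_n(\G)$. This face is a shadow, and it is the convex hull of the generating points that lie on it.

Under (R1), equality holds exactly when $\Pi$ is the projection onto $E$. Then $X'^TX'=WW^T$, so $X'=X''W^T$ with $X''\in\St(n-d,p-d)$, and every such $X''$ occurs. The lower right block of $XGX^T$ is $X''(W^TGW)X''^T$. Thus taking lower right blocks maps the face onto $K_{n-d}(\G/E)$.

Under (R2), equality holds exactly when $\Pi$ is the projection onto $UE$ for some orthogonal $U$ commuting with $\G$. Since $(UW)^TG(UW)=W^TGW$ for $G\in\G$, the image of the face is again $K_{n-d}(\G/E)$.
\end{proof}

A removal may make two independent weights proportional. The next lemma shows that this can always be avoided.

\begin{lemma}\label{lem:pencil}
Let $p\ge3$, and let $\G\subset\Sym^p$ have dimension two and no nonzero common null vector. Then there is a removable $E$ with $\dim(\G/E)=2$.
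\end{lemma}

\begin{proof}
Assume that $\dim(\G/E)\le1$ for every removable $E$.

\textbf{Step 1: $\R^p$ is an orthogonal sum of $\G$-invariant subspaces of dimension at most two.} This is clear if $\G$ is commutative, so suppose that it is not. Let $H\in\G$ have at least three distinct eigenvalues, the largest being $\lambda>0$. Its top eigenspace is removable by (R1). Hence there is a nonzero $H'\in\G$ such that, in an eigenbasis of $H$,
\[
H=\begin{pmatrix}\lambda I_d&0\\0&H_1\end{pmatrix},\qquad H'=\begin{pmatrix}R&T^T\\T&0\end{pmatrix},\qquad \Lambda:=(\lambda I-H_1)^{-1}\succ0.
\]
As $H_1\ne0$, the matrices $H,H'$ are a basis of $\G$. They do not commute, so $T\ne0$.

For small $t$, the span $E_t$ of the top $d$ eigenvectors of $H+tH'$ is also removable by (R1). Its orthogonal complement is the column space of $W_t=\binom{Z_t}{I}$, where $Z_t$ is analytic and $Z_0=0$. Invariance of this space means $(\lambda I+tR)Z_t+tT^T=Z_t(H_1+tTZ_t)$, so $Z_t=-tT^T\Lambda+O(t^2)$. Consequently
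\[
W_t^THW_t\to H_1,\qquad t^{-1}W_t^TH'W_t\to-(TT^T\Lambda+\Lambda TT^T).
\]
Since $\dim(\G/E_t)\le1$, the two limits are linearly dependent, say $TT^T\Lambda+\Lambda TT^T=2\gamma H_1$. The map $Y\mapsto Y\Lambda+\Lambda Y$ is injective, so
\[
TT^T=\gamma H_1(\lambda I-H_1),\qquad\gamma\ne0.
\]
Thus $H_1$ is semidefinite. A null vector $z$ of $H_1$ would satisfy $T^Tz=0$ and give the common null vector $(0,z)$. So $H_1$ is definite.

If $H_1\prec0$, the same conclusion applies to $-H$. But deleting the top eigenspace of $-H$ leaves an indefinite matrix, since $H$ has at least three distinct eigenvalues. Therefore $H_1\succ0$. We have shown that every member of $\G$ with at least three distinct eigenvalues is definite.

The space $\G$ has a basis of matrices that are not definite. Indeed, if $G,G'$ is a basis with $G\succ0$, take $G'-\mu G$ with $\mu$ the largest and the smallest eigenvalue of $G^{-1}G'$. Each matrix of such a basis has at most two distinct eigenvalues, so it is a combination of $I$ and an orthogonal projection. By Jordan's theorem on principal angles (see \cite{Hal}), two orthogonal projections split the space into mutually orthogonal common invariant subspaces of dimension at most two. This proves Step 1.

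\textbf{Step 2: a removable line.} Decompose $\R^p$ orthogonally into minimal invariant subspaces of dimension at most two, called blocks. Let $G_1,G_2$ be a basis of $\G$. On each block, the largest eigenvalue of $t_1G_1+t_2G_2$ is $l(t)+\sqrt{q(t)}$ with $l$ linear. Here $q=0$ on a one-dimensional block. On a two-dimensional block, $q$ is half the Gram form of the traceless parts of $G_1,G_2$, and it is positive definite by minimality. Conjugation by $O(2)$ induces all isometries of the plane of traceless matrices in $\Sym^2$. So $(l,q)$ determines the block up to orthogonal equivalence.

The functions $l+\sqrt q$ are analytic on the unit circle, and their odd and even parts recover $(l,q)$. Hence, outside finitely many rays, inequivalent blocks have different largest eigenvalues. Choose $H\in\G$ outside these rays with $\lambda_{\max}(H)>0$. The blocks on which $\lambda_{\max}(H)$ is attained are equivalent. If there are $m$ of them, $\G$ acts on their sum by matrices $I_m\otimes G$, and the top eigenspace of $H$ has the form $\R^m\otimes z$. The group $O(m)\otimes I$ shows that (R2) holds. Thus $\R e$ is removable, where $e$ is a unit top eigenvector lying in a single block $\mathcal B$.

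By assumption, some nonzero $H'\in\G$ compresses to zero on $e^\perp$. In particular $H'$ vanishes on all the other blocks. There is at least one other block and no common null vector, so this last property determines $H'$ up to a factor.

Suppose $\dim\mathcal B=2$. The second eigenvector $e'$ of $H$ in $\mathcal B$ must satisfy $e'^TH'e'=0$, which holds on at most two lines of $\mathcal B$. If we turn $H$ slightly in the plane $\G$, its largest eigenvalue is still attained on $\mathcal B$, while $e'$ turns off these lines. This is a contradiction.

Suppose $\dim\mathcal B=1$. Then $ee^T\in\G$. Choose a nonzero $H''\in\G$ with $H''e=0$ and $\lambda_{\max}(H'')>0$. The matrices $ee^T,H''$ are a basis of $\G$, so $H''$ is nonsingular on $e^\perp$. Its top eigenspace is a common eigenspace of $\G$, so any line $E$ in it is removable by (R2). Since $\dim e^\perp\ge2$, the compressions of $ee^T$ and $H''$ to $E^\perp$ remain independent. This is again a contradiction.
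\end{proof}

We can now prove the main theorem.

\begin{theorem}[Converse of the matrix S-lemma]\label{thm:main}
Let $G_1,\dots,G_k\in\Sym^p$ span $\G$, and let $n\ge p+4$. The following statements are equivalent:
\begin{itemize}
\item[(i)] $G_1,\dots,G_k$ are scalar multiples of one matrix.
\item[(ii)] $K_n(\G)$ is a spectrahedral shadow.
\item[(iii)] There is an affine map $L$ into symmetric matrices such that, for all $c\in\R$ and $Q_1,\dots,Q_k\in\Sym^n$,
\[
\Big\{X\in\St(n,p):c+\sum_{i=1}^k\tr(G_iX^TQ_iX)<0\Big\}=\emptyset
\iff\exists\,y:\ L(c,Q_1,\dots,Q_k,y)\succeq0.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Statement (iii) says that the cone of affine functions nonnegative on $K_n(\G)$ is a shadow. The compact convex set $K_n(\G)$ is in turn an affine section of the dual of this cone. So (ii) and (iii) are equivalent by Lemma \ref{lem:std}(a).

That (i) implies (ii) is known. If $G$ spans $\G$, then $K_n(\G)$ is the convex hull of the orthogonal similarity class of $G\oplus0$. This is a Schur--Horn orbitope, which is a spectrahedron \cite[Section 3]{SSS}.

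It remains to show that $K_n(\G)$ is not a shadow when $\dim\G\ge2$. Projecting onto two independent weights, we may assume $\dim\G=2$. We use induction on $p\ge2$. Lemmas \ref{lem:comm} and \ref{lem:noncomm} settle $p=2$. Let $p\ge3$. If a common null vector spans the line $E$, then $K_n(\G)=K_n(\G/E)$, because $X\mapsto XW$ maps $\St(n,p)$ onto $\St(n,p-1)$. The induction hypothesis then applies. Otherwise Lemma \ref{lem:pencil} gives a removable $E$ of dimension $d\ge1$ with $\dim(\G/E)=2$. Since $n-d\ge(p-d)+4$, the set $K_{n-d}(\G/E)$ is not a shadow. By Lemma \ref{lem:remove}, neither is $K_n(\G)$.
\end{proof}

\begin{remark}
Some restriction on the dimensions is necessary. For $(n,p)=(3,2)$, statement (ii) holds for all weights by \cite{ZCX}. For $n=p$, it holds for the span of $I_p$ and any $G$, since $XX^T=I_n$.
\end{remark}

\section{A positive duality gap for (GTRP2) and (HQP)}
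\subsection{A gap for every semidefinite dual of (GTRP2)}
An \emph{exact semidefinite dual} of (GTRP2) is an affine map $L$ into symmetric matrices such that
\begin{equation}\label{eq:dual}
v(A,B)=\inf\{\mu:\ L(\mu A,B,y)\succeq0\text{ for some }y\}\quad\text{for all }A\succ0,\ B\in\Sym^n.
\end{equation}
The map $L$ may depend on $n$, $G_1$ and $G_2$ in any way, and the infimum need not be attained.

\begin{theorem}\label{thm:dual}
Let $G_1,G_2\succ0$ and $n\ge p+4$. Then {\rm(GTRP2)} has an exact semidefinite dual if and only if $G_1$ and $G_2$ are proportional.
\end{theorem}

\begin{proof}
If $G_2=cG_1$, use \eqref{eq:YX} with $cB$ in place of $B$. Conversely, assume \eqref{eq:dual} and let $\G$ be the span of $G_1,G_2$. The set $T=\{(A,B):A\succeq I_n,\ L(A,B,y)\succeq0\text{ for some }y\}$ is a shadow. By Lemma \ref{lem:std}(a), so is
\[
K=\{(Y_1,Y_2):\ \tr Y_i=\tr G_i\ (i=1,2),\ \ \tr(AY_1)\ge\tr(BY_2)\ \ \forall(A,B)\in T\}.
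\]
Every $(A,B)\in T$ has $v(A,B)\le1$, so $K_n(\G)\subseteq K$.

Let $(Y_1,Y_2)\notin K_n(\G)$ have the prescribed traces. By separation, there are $A,B$ with
\[
\tr(AY_1)-\tr(BY_2)<\min_{X\in\St(n,p)}\big(\tr(G_1X^TAX)-\tr(G_2X^TBX)\big).
\]
Adding multiples of $I_n$ to $A$ and $B$ shifts both sides equally. So we may assume that $A\succeq I_n$ and that the right side is zero. Then $v(A,B)=1$, and \eqref{eq:dual} gives $(\mu A,B)\in T$ for values $\mu\ge1$ arbitrarily close to $1$. Hence $(Y_1,Y_2)\notin K$. Thus $K_n(\G)=K$ is a shadow, and Theorem \ref{thm:main} shows that the weights are proportional.
\end{proof}

In particular, the combination of redundant constraints and scaling used in \cite{YX} works for no other pair of weights.

\begin{corollary}\label{cor:lag}
Let $G_1,G_2\succ0$ be nonproportional and let $n\ge p+4$. Add to {\rm(GTRP2)} any finitely many redundant constraints $C_j(X)\succeq0$, whose entries are polynomials of degree at most two not depending on $A$ and $B$. Divide all constraints by $\tr(G_1X^TAX)$. Then the resulting problem has a positive Lagrangian duality gap for some $A\succ0$ and $B$.
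\end{corollary}

\begin{proof}
The dual value is at least $v(A,B)$. It is the infimum of the numbers $\mu$ for which there are $M\in\Sym^p$ and $W_j\succeq0$ with
\[
\tr(G_1X^T\mu AX)-\tr(G_2X^TBX)+\tr\big(M(X^TX-I_p)\big)-\sum_j\tr\big(W_jC_j(X)\big)\ge0\quad\forall X\in\R^{n\times p}.
\]
Nonnegativity of a quadratic polynomial is an LMI in its coefficients. So a zero gap for all data would give an exact semidefinite dual, contrary to Theorem \ref{thm:dual}.
\end{proof}

The same argument applies to each fixed level of the sum-of-squares hierarchy.

\begin{example}
Let $n=6$, $G_1=I_2$ and $G_2={\rm Diag}(1,2)$. Then (GTRP2) reads
\[
\max\Big\{\frac{x^TBx+2y^TBy}{x^TAx+y^TAy}:\ x,y\in\R^6\text{ orthonormal}\Big\}.
\]
With the coefficient $1$ in place of $2$, it is solved by \eqref{eq:YX}, whose largest LMI has order $12$. With any other positive coefficient, it has no exact semidefinite dual of any order.
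\end{example}

\subsection{(HQP) and projective measurements}
An exact semidefinite relaxation of (HQP) for all data is a semidefinite description of
\[
H_{n,p}=\conv\{(x_1x_1^T,\dots,x_px_p^T):x_1,\dots,x_p\in\R^n\text{ orthonormal}\},
\]
the set considered in \cite{GBB}. A closely related set in quantum information is
\[
M_{n,m}=\conv\Big\{(P_1,\dots,P_m):P_i=P_i^*=P_i^2\in\mathbb C^{n\times n},\ \sum_iP_i=I_n\Big\},
\]
the set of projectively simulable measurements. It has a semidefinite description for $n=2,3$ \cite{OGWA}, and a hierarchy of semidefinite outer approximations is given in \cite{Bri}. The next theorem shows that no level of such a hierarchy is exact when $n\ge6$.

\begin{theorem}\label{thm:povm}
Let $n\ge6$. Then $H_{n,p}$ is not a spectrahedral shadow for $2\le p\le n$, and $M_{n,m}$ is not a spectrahedral shadow for $m\ge3$.
\end{theorem}

\begin{proof}
The set $H_{n,p}$ projects onto $H_{n,2}$, which is not a shadow by Lemma \ref{lem:comm}. As in Theorem \ref{thm:main}, it follows that the cone
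\[
P=\{(c,A,B)\in\R\times\Sym^n\times\Sym^n:\ c+x^TAx+y^TBy\ge0\text{ for all orthonormal }x,y\in\R^n\}
\]
is not a shadow.

We claim that every $(c,A,B)\in P$ also satisfies $c+x^*Ax+y^*By\ge0$ for complex orthonormal pairs. Fix a unit $x\in\mathbb C^n$, and let $t$ be the minimum of $y^*By$ over unit vectors $y\perp x$. We show that some real pair has value at most $x^*Ax+t$. By continuity we may assume that $B$ has simple eigenvalues and that $x$ is orthogonal to none of its eigenvectors. At a minimizer $y$, the vector $(B-tI)y$ is a multiple of $x$. Hence $B-tI$ is invertible and $x^*(B-tI)^{-1}x=0$. The compact set
\[
\{Z\in\Sym^n:\ Z\succeq0,\ \tr Z=1,\ \tr((B-tI)^{-1}Z)=0\}
\]
contains ${\rm Re}(xx^*)$. Its extreme points have rank one, since their rank $r$ satisfies $r(r+1)/2\le2$ \cite{Pat}. So there is a real unit vector $\tilde x$ with $\tilde x^TA\tilde x\le x^*Ax$ and $\tilde x^T(B-tI)^{-1}\tilde x=0$. The unit vector $\tilde y$ along $(B-tI)^{-1}\tilde x$ is orthogonal to $\tilde x$ and has $\tilde y^TB\tilde y=t$. This proves the claim.

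Suppose that $M_{n,m}$ is a shadow. Then so is the cone $T$ of all $(c,A,B)\in\R\times\Sym^n\times\Sym^n$ with $c+\tr(AP_1)+\tr(BP_2)\ge0$ on $M_{n,m}$. Since $m\ge3$, we have $T\subseteq P$. We reach a contradiction by proving
\[
P=T+{\rm span}\{(-1,I_n,0),(-1,0,I_n)\}.
\]
Let $(c,A,B)\in P$. Adding an element of this span, we may assume that the second smallest eigenvalues of $A$ and $B$, counted with multiplicity, are zero. Let $P_1,P_2$ be mutually orthogonal projections. If $P_1\ne0$, interlacing gives a unit vector $x$ in its range with $x^*Ax\le\tr(AP_1)$. Choose $y$ likewise if $P_2\ne0$. If $P_1=0$, choose instead a unit $x$ with $x^*Ax\le0$, orthogonal to any vector already chosen. This is possible because $A\preceq0$ on a two-dimensional subspace. Do the same for $y$ if $P_2=0$. By the claim,
\[
c+\tr(AP_1)+\tr(BP_2)\ge c+x^*Ax+y^*By\ge0,
\]
so $(c,A,B)\in T$.
\end{proof}

\section{Conclusion}
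For $n\ge p+4$, a family of weights admits a matrix S-lemma exactly when it consists of multiples of one matrix. In this range, (GTRP) is therefore the only case of (GTRP2) whose duality gap can be closed by a semidefinite dual. The obstruction appears already for two columns, where quadratic optimization is solvable in polynomial time.

Two questions remain open. We have not classified the weights when $p\le n\le p+3$; in particular, we do not know whether $H_{4,2}$ and $H_{5,2}$ are spectrahedral shadows. Also, Theorem \ref{thm:dual} concerns duals in which $\mu A$ and $B$ enter affinely, as in \eqref{eq:YX}. It does not decide whether the convex function $B\mapsto v(A,B)$ has a semidefinite representation chosen separately for each $A$.

\end{document}
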